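# Sharp uniform rates of the nearest neighbor density estimator for WOD samples with unequal dominating coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates for density estimation from widely orthant dependent (WOD) samples depend on the larger of the two dominating coefficients. We determine how far it can be replaced by the smaller one. Let $\gamma\le\Gamma$ be their logarithms, with $\gamma=o(n)$ and $\Gamma\ge\ln n$. In the worst case over samples of size $n$ with a common continuous distribution, the expected uniform error of the empirical distribution function has order
$$d_n=\min\{(\Gamma/n)^{1/2},\ n^{-1/3}+(\gamma/n)^{1/4}\}.$$
If the larger coefficient grows geometrically, this error is asymptotic to $(2n)^{-1/3}$ when $\gamma=0$, and to $(2\gamma/(3n))^{1/4}$ when $\gamma$ is bounded away from zero. For Lipschitz densities, the best worst-case uniform rate of the nearest neighbor estimator with nonrandom $k_n=o(n)$ is $d_n^{1/3}$, and the minimax rate over all estimators is $d_n^{1/2}$. Finally, no estimator is completely consistent for all Lipschitz densities if one coefficient may grow geometrically, even when the other equals one.

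*Mathematics subject classification:* 62G07, 62G20, 60E15.

*Keywords and phrases:* WOD samples, nearest neighbor estimator, dominating coefficients, minimax lower bound, complete consistency.

## 1. Introduction

The nearest neighbor method is one of the basic ways to estimate a probability density. Let $X_1,\dots,X_n$ have common distribution function $F$ and density $f$. Given an integer $1\le k_n\le n$, let $a_n(x)$ be the smallest $a\ge0$ for which $[x-a,x+a]$ contains at least $k_n$ observations. The estimator of Loftsgaarden and Quesenberry [1] is
$$f_n(x)=\frac{k_n}{2na_n(x)},\tag{1.1}$$
with the value $\infty$ if $a_n(x)=0$.

For independent samples, Devroye and Wagner [2] proved strong uniform consistency, and rates were obtained by Chen [3] and by Zhao and Lai [4]. Yang [5] treated negatively associated samples, and Wang and Hu [6] treated WOD samples. Chen, Tang and Hao [7] sharpened these rates and allowed much larger dominating coefficients. Wang and Wu [8] later considered $m$-END samples. For kernel estimators based on WOD samples, see Li, Zhou and Liu [9]. The dependence condition is due to Wang, Wang and Gao [10].

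**Definition 1.1.** The variables $X_1,\dots,X_n$ are WOD with dominating coefficients $g_U(n)$ and $g_L(n)$ if, for all real $x_1,\dots,x_n$,
$$P(X_i>x_i,\ i\le n)\le g_U(n)\prod_{i\le n}P(X_i>x_i),\tag{1.2}$$
$$P(X_i\le x_i,\ i\le n)\le g_L(n)\prod_{i\le n}P(X_i\le x_i).\tag{1.3}$$
A sequence is WOD if this holds for every $n$.

Bounded coefficients give extended negative dependence (END) [11]. Coefficients equal to one give negative orthant dependence (NOD), which includes negative association [12].

Put $g=\max(g_U,g_L)$. For Lipschitz $f$ and a suitable $k_n$, Corollary 3.2 of [7] gives the uniform rate $(\ln(ng(n))/n)^{1/6}$ in the sense of complete convergence. That paper emphasizes that $g(n)$ may be as large as $e^{n^t}$ with $t<1$. Its bound gives nothing once either coefficient reaches $\lambda^n$ with $\lambda>1$, however small the other is. We ask what the true dependence on the two coefficients is. To our knowledge, the earlier density results for WOD samples all require control of both and have no matching lower bounds.

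Replacing $X_i$ by $-X_i$ exchanges the coefficients, so we may take $g_U\le g_L$. Write $\gamma=\ln g_U(n)$ and $\Gamma=\ln g_L(n)$. Except in Theorem 3.5, we assume
$$0\le\gamma\le\Gamma\le\infty,\qquad \gamma=o(n),\qquad \Gamma\ge\ln n.\tag{1.4}$$
The value $\Gamma=\infty$ means that (1.3) is not imposed. Let $\mathcal W_n(F)$ be the set of laws of $(X_1,\dots,X_n)$ with marginals $F$ that satisfy (1.2) and (1.3). Set
$$s_n=n^{-1/3}+(\gamma/n)^{1/4},\qquad d_n=\min\{s_n,(\Gamma/n)^{1/2}\}.$$

Theorems 3.1–3.3 give the worst-case uniform errors over $\mathcal W_n(F)$ throughout the range (1.4). The worst law may depend on $n$, as in a rowwise WOD array. The table lists three special cases. The last three columns concern Lipschitz densities, and $\lambda>1$ is fixed.

| Coefficients | Empirical distribution function | Estimator (1.1), best $k_n$ | Minimax | Minimax, support of bounded measure |
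|---|---|---|---|---|
| $g_U=g_L$ | $(\Gamma/n)^{1/2}$ | $(\Gamma/n)^{1/6}$ | $(\Gamma/n)^{1/4}$ | $(\Gamma/n)^{1/4}$ |
| $g_U=1,\ g_L\ge\lambda^n$ | $n^{-1/3}$ | $n^{-1/9}$ | $n^{-1/6}$ | $n^{-1/5}$ |
| $g_U\ge2,\ g_L\ge\lambda^n$ | $(\gamma/n)^{1/4}$ | $(\gamma/n)^{1/12}$ | $(\gamma/n)^{1/8}$ | $(\gamma/n)^{1/6}$ |

We also find exact constants in two regimes:

- **(I)** $\gamma=0$ and $\Gamma/n^{1/3}\to\infty$;
- **(II)** $n^{1/3}\gamma\to\infty$ and $\Gamma/\sqrt{n\gamma}\to\infty$.

Theorems 3.4 and 3.5 concern a single infinite sequence. They show that strong consistency survives when only one coefficient is controlled, and that complete consistency does not.

Our examples add to the distribution function a narrow spike at a random place, and then stratify the sample. The negative dependence of stratified samples goes back to the permutation distributions of Joag-Dev and Proschan [12]. We need a quantitative form of it. The passage from integral norms to the uniform norm is the device behind LeVeque's discrepancy inequality [13].

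Below, $\|\cdot\|$ is the supremum norm, $I(\cdot)$ is an indicator, $F_n(x)=n^{-1}\sum_iI(X_i\le x)$ and $\kappa=k_n/n$. Positive constants $c,C$ do not depend on $n$ or on the law in $\mathcal W_n(F)$. Estimates are meant for all large $n$.

## 2. Preliminary lemmas

For continuous $F$, the maps $U_i=F(X_i)$ and $X_i=F^{-1}(U_i)$ preserve (1.2) and (1.3). We therefore work with uniform variables $U_i$, write $\mathcal W_n$ for their class, and put
$$Z(u)=\frac1n\sum_{i=1}^nI(U_i\le u)-u,\qquad b_n=3\sqrt{(\gamma+\ln n)/n}.$$
Almost surely $F_n-F=Z\circ F$. Note that $b_n=o(s_n)$.

Since $Z(u)+u$ is nondecreasing with values in $[0,1]$, every $u_0$ is an endpoint of an interval in $[0,1]$ of length $|Z(u_0)|$ on which $Z$ keeps its sign and
$$|Z(u)|\ge|Z(u_0)|-|u-u_0|.\tag{2.1}$$

The first lemma is standard; compare [10] and [7, Lemma 2.4].

**Lemma 2.1.** *For a law in $\mathcal W_n$ and a bounded nondecreasing function $h$,*
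$$Ee^{\sum_ih(U_i)}\le e^\gamma\big(Ee^{h(U_1)}\big)^n.\tag{2.2}$$
*Moreover,*
$$P(\inf Z<-b_n)\le n^{-7},\qquad P\big(\|Z\|>5\sqrt{\Gamma/n}\big)\le2n^{-7}.\tag{2.3}$$

*Proof.* Write $e^{h(u)}=\int_0^\infty I(e^{h(u)}>v)\,dv$. The level sets are half-lines, so (1.2) gives (2.2). Hoeffding's lemma then gives, for $\lambda,t>0$,
$$Ee^{-\lambda Z(u)}\le e^{\gamma+\lambda^2/(8n)},\qquad P(Z(u)\le-t)\le e^{\gamma-2nt^2}.\tag{2.4}$$
Apply this with $t=2b_n/3$ at the points $j/n$, and use $Z(u)\ge Z(\lfloor nu\rfloor/n)-1/n$. This proves the first bound in (2.3). The reflected argument bounds $\sup Z$ with $\Gamma$ in place of $\gamma$, and the second bound follows from (1.4). □

The next lemma replaces Bernstein's inequality when (1.3) is unavailable.

**Lemma 2.2.** *For a law in $\mathcal W_n$, $u\in[0,1]$ and $t\ge n^{-1/2}$,*
$$E\big[|Z(u)|\,I(|Z(u)|\ge t)\big]\le7\Big(\frac1{nt}+\sqrt{\frac\gamma n}\Big).\tag{2.5}$$
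*Furthermore, $E\|Z\|^2\le Cd_n^2$.*

*Proof.* If $\gamma>1$, then $EZ(u)=0$ and (2.4) give
$$E|Z(u)|\le2\int_0^\infty\min(1,e^{\gamma-2nv^2})\,dv\le4\sqrt{\gamma/n}.$$
If $\gamma\le1$, take $\lambda=\max(1/t,\sqrt{n\gamma})\le\sqrt n$. The function $\chi(v)=e^{-v}-1+v$ is nonnegative, and $\chi(v)\ge|v|/e$ for $|v|\ge1$. By (2.4),
$$E\chi(\lambda Z(u))\le e^{9\lambda^2/(8n)}-1\le\frac{9\lambda^2}{4n}.$$
Hence the left side of (2.5) is at most $9e\lambda/(4n)$, which proves (2.5).

By (2.1), $(\|Z\|-t)_+^2\le2\int_0^1(|Z|-t)_+\,du$. Taking $t=n^{-1/3}$ gives $E\|Z\|^2\le Cs_n^2$. The bound $E\|Z\|^2\le C\Gamma/n$ follows from (2.3). □

We turn to the construction. Let $0=q_0<\dots<q_K=1$ be multiples of $1/n$. Let $G$ be a continuous distribution function on $[0,1]$ with $G(q_j)=q_j$ for all $j$. Denote by $Q_G$ the law of $n$ independent $G$-distributed variables, conditioned on having exactly $n(q_j-q_{j-1})$ of them in each stratum $(q_{j-1},q_j]$. Its marginals are $G$. Put
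$$\underline u=\max\{q_j:q_j\le u\},\qquad w(u)=\frac u{1-u},\qquad w_j=w(q_j)-w(q_{j-1})\quad(1\le j<K).$$

**Lemma 2.3.** *For $t_1,\dots,t_n\in[0,1)$,*
$$Q_G(U_i>t_i,\ i\le n)\le\exp\Big\{-\frac1n\sum_{i<l}w(\underline t_i\wedge\underline t_l)\Big\}\prod_i(1-G(t_i)).\tag{2.6}$$
*Moreover, $Q_G$ is NOD.*

*Proof.* The stratum labels form a uniformly random arrangement. Suppose first that $t_1\ge\dots\ge t_n$ are grid points. The probability is then
$$\prod_i\frac{(n(1-t_i)-i+1)_+}{n-i+1}=\prod_i(1-t_i)\Big(1-\frac{(i-1)w(t_i)}{n-i+1}\Big)_+,$$
and (2.6) follows from $1-v\le e^{-v}$.

In general, replace each $t_i\in[q_{j-1},q_j)$ by an independent random threshold $t_i'\in\{q_{j-1},q_j\}$ with mean $G(t_i)$. Given the labels, the $U_i$ are independent, and the events $U_i>t_i$ and $U_i>t_i'$ have equal probabilities. So the left side of (2.6) is unchanged. Now apply the grid case, use $t_i'\ge\underline t_i$, and average. Terms with some $t_i'=1$ vanish.

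The reflected sample $(1-U_i)$ has a law of the same form. Hence both orthant inequalities hold with coefficient one. □

The exponential factor in (2.6) leaves room to randomize $G$.

**Lemma 2.4.** *Suppose that $q_1\ge q$ and $1-q_{K-1}\ge q$ for some $q>0$. Let $S$ be a random continuous function with $0\le S\le\zeta$, where $\zeta$ is nonrandom. Assume that each realization of $S$ vanishes outside one interval $(q_{j-1},q_j)$ with $2\le j\le K-1$. Put $\mu=ES$, and assume that $G(u)=u+S(u)-\mu(u)$ is always nondecreasing. Then the mixture $Q=EQ_G$ has uniform marginals and the following properties.*

*(i) If $\beta_1,\dots,\beta_{K-1}\ge0$ and $\mu(u)/(1-u)\le\sum_j\beta_jI(q_j\le u)$ on $[0,1)$, then (1.2) holds with coefficient $\exp\sum_j\{\beta_j+n\beta_j^2/(2w_j)\}$.*

*(ii) Inequality (1.3) holds with coefficient $\exp\{\zeta/q+n\zeta^2/(2q^3)\}$.*

*(iii) Inequality (1.2) holds with coefficient one if $\bar y:=\sup_{u<1}\mu(u)/(1-u)\le1/2$ and*
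$$\frac{ES(u)^2}{(1-u)^2}+2\bar y^2\le\frac{w(\underline u)}n\qquad(q_1\le u\le q_{K-1}).\tag{2.7}$$

*(iv) There is $c_q>0$, depending only on $q$, such that $\|ES^2\|\le c_q/n$ implies the hypotheses of (iii). Also, $Q\in\mathcal W_n$ whenever $\zeta\le c_q\sqrt{\Gamma/n}$ and one of the following holds:*
$$\|ES^2\|\le c_q/n,\qquad\text{or}\qquad \gamma\ge1/n\ \text{ and }\ \|\mu\|\le c_q\sqrt{\gamma/n}.$$

*Proof.* The marginals are uniform because $EG(u)=u$.

(i) Let $m_j$ be the number of indices $i$ with $t_i\ge q_j$. Since $1-G(u)\le1-u+\mu(u)$, Lemma 2.3 gives
$$\frac{Q_G(U_i>t_i,\ i\le n)}{\prod_i(1-t_i)}\le\exp\sum_j\Big\{\beta_jm_j-\frac{w_j}{2n}m_j(m_j-1)\Big\}.$$
For integers $m\ge0$ and $b>0$, we have $\beta m-bm(m-1)\le\beta+\beta^2/(4b)$. Apply this to each term and average over $G$.

(ii) We have $G(u)\le u\{1+(\zeta/q)I(u\le q_{K-1})\}$. Apply the preceding computation to the reflected sample, with $\beta_1=\zeta/q$ and all other $\beta_j=0$. For the reflected grid, $w_1\ge q$.

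(iii) Put $Y_i=S(t_i)/(1-t_i+\mu(t_i))\in[0,1]$ and $y_i=EY_i\le\bar y$. Then
$$\frac{1-G(t_i)}{1-t_i}=\frac{1-Y_i}{1-y_i}.$$
Discard the indices with $y_i=0$, whose factors equal one almost surely. If at most one index remains, the expected product is one. Otherwise, use $\prod(1-Y_i)\le1-\sum Y_i+\sum_{i<l}Y_iY_l$ and $(1-y)^{-1}\le e^{y+y^2}$ for $0\le y\le1/2$. These give
$$E\prod_i\frac{1-Y_i}{1-y_i}\le\exp\Big\{\sum_iy_i^2+\sum_{i<l}EY_iY_l\Big\}\le\exp\sum_{i<l}\big(EY_iY_l+2\bar y^2\big).$$
If $t_i$ and $t_l$ lie in different strata, then $Y_iY_l=0$. If they lie in the same stratum, then $EY_iY_l\le\max(EY_i^2,EY_l^2)$. In both cases (2.7) bounds the summand by $w(\underline t_i\wedge\underline t_l)/n$. The exponential factor in (2.6) cancels these terms.

(iv) The first claim follows from $\mu^2\le ES^2$ and $w(q_1)\ge q$. For the second, use (ii), together with either (iii) or (i). In (i) take $\beta_1=\|\mu\|/q$ and all other $\beta_j=0$. The linear terms are controlled by $\sqrt{v/n}\le v$ for $v\ge1/n$. □

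A *weight* is a continuous function $\phi\ge0$ on $[0,1]$ that is not identically zero. Define
$$\sigma^2=\sigma^2(\phi)=\int_0^1\!\!\int_0^1\phi(u)^2\phi(v)^2(u\wedge v-uv)\,du\,dv,$$
$$e_n(\phi)=\begin{cases}\Big(\dfrac3n\displaystyle\int_0^1\phi(u)^3u(1-u)\,du\Big)^{1/3}&\text{in regime (I)},\\[3mm] (8\sigma^2\gamma/n)^{1/4}&\text{in regime (II)}.\end{cases}$$
In both regimes $e_n(\phi)\asymp s_n=d_n$ and $ns_n^2=o(\Gamma)$.

For $0<\eta\le1/8$, let $\psi$ be the triangular function supported on $[0,1+2\eta]$ with peak $\psi(\eta)=1$. Given $\phi$, call a positive sequence $z=z(n)\to0$ *attainable* if the following holds for some $\eta$ and some compact set $\mathcal K\subset\{u\in(0,1):\phi(u)>0\}$. For all large $n$ there are a sample with law in $\mathcal W_n$, almost surely without ties, and a random variable $V\in\mathcal K$ such that
$$\|Z-S\|=o_P(z),\qquad\text{where } S(u)=H\psi\Big(\frac{u-V}H\Big),\quad H=\frac z{\phi(V)}.\tag{2.8}$$

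**Lemma 2.5.** *Let $\phi$ be a weight.*

*(a) There is $c>0$ such that every $z\le cd_n$ with $\sqrt n\,z\to\infty$ is attainable, with $\eta$ and $\mathcal K$ independent of $z$.*

*(b) In regimes (I) and (II), $z=\alpha e_n(\phi)$ is attainable for every $\alpha\in(0,1)$.*

*Proof.* *The construction.* Fix $\eta$, $\delta\in(0,1/2)$ and an integer $K>1/\delta$, and let $q_j=\lfloor nj/K\rfloor/n$. Let $V$ have a fixed continuous density $p$ whose support $\mathcal K$ is a compact subset of
$$\{u\in(\delta,1-\delta):\ \phi(u)>0,\ Ku\notin\mathbb Z\}.$$
Define $S$ as in (2.8). For large $n$, each realization is supported in one stratum and in $[\delta,1-\delta]$. Substitute $v=u-zy$ in the integral against $p(v)\,dv$. Uniform continuity then gives, uniformly in $u$,
$$ES(u)^i=\frac{1+2\eta}{i+1}\,z^{i+1}\Big(\frac{p(u)}{\phi(u)^{i+1}}+o(1)\Big),\qquad i=1,2,\tag{2.9}$$
where the ratio is zero off $\mathcal K$.

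Almost everywhere, $S'\ge-1/(1+\eta)$ and $|\mu'(u)|\le\eta^{-1}P(|V-u|\le Cz)=O(z)$. Thus $G=u+S-\mu$ is increasing and Lipschitz, so Lemma 2.4 applies and there are no ties. The Dvoretzky–Kiefer–Wolfowitz inequality, applied in each of the $K$ strata given $G$, yields $\|Z-S+\mu\|=O_P(n^{-1/2})$. Since $\|\mu\|=O(z^2)$, we obtain (2.8) whenever $\sqrt n\,z\to\infty$. It remains to check that $Q\in\mathcal W_n$.

*Part (a).* Make any fixed choice of the data above. Then $S\le Cz\le Cc\sqrt{\Gamma/n}$. If $\gamma\le n^{-1/3}$, then $s_n\le2n^{-1/3}$ and $\|ES^2\|\le Cc^3/n$. Otherwise $s_n\le2(\gamma/n)^{1/4}$ and $\|\mu\|\le Cc^2\sqrt{\gamma/n}$. Lemma 2.4(iv) applies if $c$ is small.

*Part (b).* Inequality (1.3) follows from Lemma 2.4(ii), since $nz^2=o(\Gamma)$. To obtain (1.2), put
$$J(u)=\int_u^1(1-v)\phi(v)^2dv,\qquad r(u)=\int_0^uJ(v)w'(v)\,dv.$$
The function $r$ is continuous, nondecreasing and positive on $(0,1)$. The identity $u\wedge v-uv=(1-u)(1-v)w(u\wedge v)$ and Fubini's theorem give
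$$\sigma^2=\int_0^1\phi(u)^2(1-u)r(u)\,du=\int_0^1J^2w'\,du.\tag{2.10}$$
Let $p_*$ be the density proportional to $\phi(u)^3u(1-u)$ in regime (I), and to $\phi(u)^2(1-u)r(u)$ in regime (II). Choose, in this order:

- $\eta$ with $(1+2\eta)(1+\eta)\alpha<1-\eta$;
- $\delta$ with $\int_\delta^{1-\delta}p_*>1/(1+\eta)$;
- $K$ so large that $w(\underline u)\ge(1-\eta)w(u)$ and $r(\underline u)\ge(1-\eta)r(u)$ on $[\delta,1-\delta]$ for large $n$;
- a density $p\le(1+\eta)p_*$ of the kind required above, obtained by cutting off $p_*$ and normalizing.

In regime (I), (2.9) gives, on $[\delta,1-\delta]$,
$$\frac{ES(u)^2}{(1-u)^2}\le(1+2\eta)(1+\eta)\alpha^3\,\frac{w(u)+o(1)}n\le\alpha\,\frac{w(\underline u)}n.$$
Elsewhere $S=0$. As $\bar y^2=O(n^{-4/3})$, Lemma 2.4(iii) applies.

In regime (II), put $\omega=\sigma^{-1}\sqrt{2\gamma/n}$. By (2.9) and (2.10), on $[\delta,1-\delta]$,
$$\frac{\mu(u)}{1-u}\le(1+2\eta)(1+\eta)\alpha^2\omega\,(r(u)+o(1))\le\alpha\omega\,r(\underline u).$$
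Use Lemma 2.4(i) with $\beta_j=\alpha\omega(r(q_j)-r(q_{j-1}))$. The Cauchy–Schwarz inequality and (2.10) give $\sum_j(r(q_j)-r(q_{j-1}))^2/w_j\le\sigma^2$. The logarithm of the coefficient is therefore at most $\alpha^2\gamma+O(\sqrt{\gamma/n})$, which is at most $\gamma$ for large $n$. □

The last lemma is deterministic. Let $f$ be a density with Lipschitz constant $L$. Then $f$ is bounded and vanishes at infinity, and
$$|f(x)-f(y)|^2\le|f(x)^2-f(y)^2|\le2L|F(x)-F(y)|.$$
Hence $f=\phi_f\circ F$ for a weight $\phi_f$. When $a=a_n(x)>0$, let $\nu=F(x+a)-F(x-a)$ and $\bar f=\nu/(2a)$. If $\nu>0$, then
$$f_n(x)=\bar f\,\kappa/\nu,\qquad|\bar f-f(y)|\le\sqrt{2L\nu}\quad\text{for }|y-x|\le a.\tag{2.11}$$

**Lemma 2.6.** *If $\|Z\|\le\eta\kappa$ with $\eta\le1/4$, and $\inf Z\ge-b$, then*
$$\|f_n-f\|\le\frac{\|\phi_fZ\|+b\|f\|}{(1-2\eta)\kappa}+3\sqrt{L\kappa}.$$
*In particular, $\|f_n-f\|\le4\|f\|\,\|Z\|/\kappa+3\sqrt{L\kappa}$ whenever $\|Z\|\le\kappa/4$.*

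*Proof.* The closed window $[x-a,x+a]$ has empirical mass at least $\kappa$, and its interior has empirical mass at most $\kappa$. Let $\Delta$ be the largest absolute value among the values and left limits of $F_n-F$ at $x\pm a$. Then $|\kappa-\nu|\le\min(2\eta\kappa,\Delta+b)$. In particular $\nu>0$, and so $a>0$. By (2.11), $\bar f\Delta\le\|\phi_fZ\|+\eta\kappa\sqrt{2L\nu}$. Substitute these bounds into
$$|f_n(x)-f(x)|\le\bar f\,|\kappa-\nu|/\nu+\sqrt{2L\nu}.$$
For the last claim take $b=\|Z\|$ and $\eta=1/4$. □

## 3. Main results and their proofs

We begin with the sharp counterpart of Lemma 2.4 of [7].

**Theorem 3.1.** *Assume (1.4) and let $F$ be continuous. Then*
$$\sup_{\mathcal W_n(F)}E\|F_n-F\|\asymp d_n.$$
*In regimes (I) and (II), every weight $\phi$ satisfies*
$$\sup_{\mathcal W_n(F)}E\|(\phi\circ F)(F_n-F)\|\sim e_n(\phi).$$
*For $\phi=1$, the right side is $(2n)^{-1/3}$ in regime (I) and $(2\gamma/(3n))^{1/4}$ in regime (II).*

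**Remark 3.1.** Suppose that $g_L$ grows geometrically. Raising $g_U$ from $1$ to any constant larger than $1$ changes the exponent from $1/3$ to $1/4$. In both cases the error at each fixed point is $O_P(n^{-1/2})$, by (2.5).

*Proof.* The upper bound $Cd_n$ is in Lemma 2.2. Under (2.8), evaluation at $u=V+\eta H$ gives $\|\phi Z\|\ge(1+o_P(1))z$. So all the lower bounds follow from Lemma 2.5, with $\alpha\uparrow1$ in part (b).

For the exact upper bounds we may assume $\min\phi>0$, by adding a constant to $\phi$ and letting it tend to zero afterwards. Fix $\eta\in(0,1)$. Choose $\delta>0$ such that $\phi(v)\ge(1-\eta)\phi(u)$ for $|u-v|\le\delta$, and let
$$\Omega=\{\|Z\|\le\delta,\ \inf Z\ge-b_n\}.$$
Lemmas 2.1 and 2.2 give $E[\|\phi Z\|I(\Omega^c)]=O(s_n^2)=o(e_n(\phi))$.

*Regime (I).* On $\Omega$, (2.1) gives
$$(1-\eta)^3\|\phi Z\|^3\le3\int_0^1\phi^3Z^2\,du.$$
Since $\gamma=0$, the indicators $I(U_i>u)$ have nonpositive covariances, so $EZ(u)^2\le u(1-u)/n$. Jensen's inequality yields $E[\|\phi Z\|I(\Omega)]\le e_n(\phi)/(1-\eta)$.

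*Regime (II).* Put $t=\eta s_n$. We claim that
$$E\Big[I(\Omega)\int_0^1\phi^2(Z-t)_+\,du\Big]\le(1+2\eta)\sigma\sqrt{2\gamma/n}.\tag{3.1}$$
For an integer $K$ and $v\in[0,1)$, let $u_j=(j+v)/K$ for $0\le j<K$, and put
$$W=\frac1K\sum_j\phi(u_j)^2Z(u_j),\qquad h(u)=\frac1K\sum_j\phi(u_j)^2I(u>u_j).$$
Then $-W=n^{-1}\sum_i(h(U_i)-Eh(U_i))$. The variance of $h(U_1)$ is a Riemann sum for $\sigma^2$. Fix $K$ so large that it is at most $(1+\eta)\sigma^2$ for every $v$.

Let $\lambda=\sqrt{2n\gamma}/\sigma$. Since $\lambda/n\to0$ and $h$ is bounded, (2.2) gives, uniformly in $v$,
$$Ee^{-\lambda W}\le\exp\Big\{\gamma+(1+2\eta)\frac{\sigma^2\lambda^2}{2n}\Big\}=e^{(2+2\eta)\gamma}.$$
Set $a=t\min\phi^2/(2K)$. If $W>a$, then some $Z(u_j)$ exceeds $a/\|\phi\|^2$. Hence (2.5) gives $P(W>a)=O(s_n)$, which is $o(\gamma)$ in regime (II). By $EW=0$ and Jensen's inequality,
$$E(W-a)_+=-E(W\wedge a)\le\frac1\lambda\ln\big\{Ee^{-\lambda W}+P(W>a)\big\}\le\frac{(2+4\eta)\gamma}\lambda.$$
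The last expression is the right side of (3.1).

On $\Omega$, if some $Z(u_j)$ exceeds $t$, then
$$W\ge\frac1K\sum_j\phi(u_j)^2(Z(u_j)-t)_++2a-\|\phi\|^2b_n.$$
Since $b_n=o(a)$, it follows that $K^{-1}\sum_j\phi(u_j)^2(Z(u_j)-t)_+\le(W-a)_+$ throughout $\Omega$. Taking expectations and integrating over $v$ proves (3.1).

Finally, (2.1) shows that on $\Omega$
$$\|\phi Z\|\le\|\phi\|(t+b_n)+\frac1{1-\eta}\Big(2\int_0^1\phi^2(Z-t)_+\,du\Big)^{1/2}.$$
Apply Jensen's inequality and (3.1), noting that $2\sigma\sqrt{2\gamma/n}=e_n(\phi)^2$.

In both regimes, let $n\to\infty$ and then $\eta\to0$. The values for $\phi=1$ follow from $\int_0^1u(1-u)\,du=1/6$ and $\sigma^2(1)=1/12$. □

**Remark 3.2.** The constant in regime (I) is attained along a subsequence by a single WOD sequence with $g_U\equiv1$. Concatenate independent, asymptotically extremal blocks whose sizes satisfy $N_1+\dots+N_{r-1}=o(N_r^{2/3})$. Then $\limsup_n(2n)^{1/3}E\|F_n-F\|=1$.

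Since $f_n$ can be infinite, we measure its error by
$$R_n(f)=\sup_{\mathcal W_n(F)}E\min\{1,\|f_n-f\|\}.$$

**Theorem 3.2.** *Assume (1.4). Let $f$ be a Lipschitz density, and let $k_n$ be nonrandom with $\kappa=k_n/n\to0$.*

*(i) With constants depending on $f$,*
$$c\min\{1,d_n/\kappa\}-C\sqrt\kappa\ \le\ R_n(f)\ \le\ C(d_n/\kappa+\sqrt\kappa).$$
*In particular, $R_n(f)\to0$ if and only if $k_n/(nd_n)\to\infty$.*

*(ii) For $f(x)=(1-|x|)_+$, we have $R_n(f)\asymp\min\{1,\ d_n/\kappa+\sqrt\kappa\}$.*

*(iii) If $s_n=o(\kappa)$ and $\kappa=o(s_n^{2/3})$, then*
$$R_n(f)\sim\frac n{k_n}\Big(\frac3n\int f^4F(1-F)\,dx\Big)^{1/3}\quad\text{in regime (I)},$$
$$R_n(f)\sim\frac n{k_n}\Big(\frac{8\gamma}n\operatorname{Var}\int_{-\infty}^{X_1}f^3\,dx\Big)^{1/4}\quad\text{in regime (II)}.$$

*Proof.* *Upper bounds.* The bound in (i) follows from Lemmas 2.2 and 2.6 and Markov's inequality. The expressions in (iii) equal $e_n(\phi_f)/\kappa$. Under the assumptions of (iii), the event $\{\|Z\|\le\eta\kappa,\ \inf Z\ge-b_n\}$ fails with probability $O(s_n^2/\kappa^2)=o(s_n/\kappa)$. Apply Lemma 2.6 with $b=b_n$, then Theorem 3.1, and let $\eta\to0$.

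*Lower bounds.* Take a sample satisfying (2.8) with $\phi=\phi_f$, and put $X_i=F^{-1}(U_i)$. Suppose first that $H\le\kappa/8$ for all values of $V$. With probability tending to one, $\|Z\|\le\kappa/4$.

On this event let $y=F^{-1}(V+\eta H)$, let $y'$ be the $k_n$-th observation to the right of $y$, and put $x=(y+y')/2$. The point $y'$ exists because $F(y)$ is bounded away from $1$. The nearest neighbor window at $x$ is $[y,y']$, and its $F$-mass is
$$\nu=\kappa+Z(F(y))-Z(F(y'))\in[\kappa/2,\,3\kappa/2].$$
Hence $F(y')$ lies outside the support of $S$, and $\nu=\kappa+H+o_P(z)$. Also $\bar f=\phi_f(V)+o_P(1)$. By (2.11),
$$\|f_n-f\|\ge(1+o_P(1))\frac z{\kappa+H}-\sqrt{3L\kappa}.\tag{3.2}$$
Taking $z=\alpha e_n(\phi_f)$ and letting $\alpha\uparrow1$ proves (iii).

For (i), put $\kappa_0=(d_n/\sqrt n)^{1/2}$. By (1.4), $\sqrt n\,\kappa_0\to\infty$ and $\kappa_0=o(d_n)$. When $\kappa\ge\kappa_0$, use (3.2) with $z=c\min(d_n,\kappa)$ and $c$ small.

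When $\kappa<\kappa_0$, take $z=cd_n$. With probability tending to one, the interval $[V,V+\eta H]$ contains at least $nH$ of the $U_i$. These form at least $H/(2\kappa)$ disjoint groups of $k_n$ consecutive points. One group therefore spans an interval of length at most $2\eta\kappa\le\kappa/4$. At the midpoint $x$ of the corresponding window, $f_n(x)\ge4\phi_f(V)-o(1)$, whereas $f(x)=\phi_f(V)+o(1)$. Thus $R_n(f)\ge c$, which completes (i).

For (ii), consider an independent sample. The $k_n$-th smallest $U_i$ has mean at most $\kappa$, so it is at most $2\kappa$ with probability at least $1/2$. On that event $a_n(-1)\le2\sqrt\kappa$, and so $f_n(-1)-f(-1)\ge\sqrt\kappa/4$. Hence $R_n(f)\ge\sqrt\kappa/8$. Combine this with (i). □

Balancing the two terms gives the following.

**Corollary 3.1.** *Assume (1.4). The choice $k_n\asymp nd_n^{2/3}$ gives $R_n(f)=O(d_n^{1/3})$ for every Lipschitz density. For the triangular density, no nonrandom $k_n=o(n)$ gives a smaller order.*

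**Remark 3.3.** Under (1.4), the order $(\ln(ng(n))/n)^{1/6}$ in [7] is therefore the best worst-case order of (1.1) exactly when
$$\Gamma=O\big(n^{1/3}+\sqrt{n\gamma}\big).$$
Beyond this threshold, further growth of the larger coefficient does not affect the rate. For example, let $g_U(n)=e^{n^a}$ and $g_L(n)=e^{n^t}$, where $0\le a<1$, $t\ge a$ and $t>0$. The optimal exponent is $\max\{(1-t)/6,\ (1-a)/12\}$, while [7] gives $(1-t)/6$ for $t<1$.

We next allow arbitrary estimators. Fix $A\ge5$ and $0\le\theta\le1$. Let $\mathcal F_\theta$ be the set of densities with Lipschitz constant $1$ such that
$$\int\min\{f(x),t\}\,dx\le At^{1-\theta}\qquad(0<t\le1).$$
Thus $\mathcal F_1$ contains every $1$-Lipschitz density, and $\mathcal F_0$ consists of those for which $\{f>0\}$ has measure at most $A$. A moment bound $E|X_1|^m\le A-2$ implies the displayed condition with $\theta=1/(m+1)$.

**Theorem 3.3.** *Assume (1.4). Then*
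$$\inf_T\ \sup_{f\in\mathcal F_\theta}\ \sup_{\mathcal W_n(F)}E\|T-f\|\ \asymp\ \rho_n:=\min\Big\{\Big(\frac\Gamma n\Big)^{1/4},\ n^{-1/(5+\theta)}+\Big(\frac\gamma n\Big)^{1/(6+2\theta)}\Big\},$$
*where the infimum is over all estimators. The rate is attained by one estimator that does not depend on $\gamma$, $\Gamma$, $\theta$ or $A$.*

**Remark 3.4.** For $\theta=1$ we have $\rho_n\asymp d_n^{1/2}$. With equal coefficients the rate does not depend on $\theta$. When only one coefficient is controlled, the tails of $f$ change the exponent. The selection rule below is Lepski's method [14] with known bias and unknown noise level, a version that Liu and Gao [15] used for contaminated samples.

*Proof.* *Lower bound.* Let $h=c\rho_n$ with $c$ small, and let $N=\lfloor h^{-1-\theta}/10\rfloor$. Form a trapezoid with height $h$, top $[0,Nh]$ and sides of slope $\pm1$. Its area is $(N+1)h^2\le1/5$. Complete it to a density $f^{(0)}$ by placing two congruent triangles with slopes $\pm1$, one on each side. Their bases have total length at most $3$. The distribution function $F^{(0)}$ maps $[0,Nh]$ into $[2/5,3/5]$.

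Define
$$B(v)=\tfrac12v^2(1-v)^2I(0\le v\le1).\tag{3.3}$$
Its derivative is $1$-Lipschitz, with $|B'|\le1/4$ and $B'(1/4)=3/32$. For $1\le j\le N$, put
$$B_j(x)=h^2B(x/h-j+1),\qquad F^{(j)}=F^{(0)}+B_j-\frac1N\sum_{i=1}^NB_i.$$
Each $f^{(j)}=(F^{(j)})'$ is a $1$-Lipschitz density. For $0\le j\le N$ and $0<t\le1$,
$$\int\min(f^{(j)},t)\,dx\le3t+h^{-\theta}\min(2h,t)\le5t^{1-\theta}.$$
So $f^{(j)}\in\mathcal F_\theta$. Also $\|f^{(j)}-f^{(0)}\|\ge h/16$ for $j\ge1$.

Use the three strata given by $q_j=\lfloor nj/3\rfloor/n$. Let $S$ be chosen uniformly from the $N$ functions $B_j\circ(F^{(0)})^{-1}$. Then
$$S\le h^2,\qquad ES\le Ch^{3+\theta},\qquad ES^2\le Ch^{5+\theta}.$$
If $n^{-1/(5+\theta)}\ge(\gamma/n)^{1/(6+2\theta)}$, the first alternative in Lemma 2.4(iv) holds for small $c$. Otherwise $\gamma\ge n^{-1/3}$ and the second alternative holds.

After transformation by $(F^{(0)})^{-1}$, the mixture is a law $P_0\in\mathcal W_n(F^{(0)})$ of the form $P_0=N^{-1}\sum_{j\ge1}P_j$. By Lemma 2.3, each $P_j$ is NOD with marginals $F^{(j)}$, so $P_j\in\mathcal W_n(F^{(j)})$. For every estimator $T$,
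$$E_0\|T-f^{(0)}\|+\frac1N\sum_{j\ge1}E_j\|T-f^{(j)}\|=\frac1N\sum_{j\ge1}E_j\big(\|T-f^{(0)}\|+\|T-f^{(j)}\|\big)\ge\frac h{16}.$$
The minimax risk is therefore at least $h/32$.

*Upper bound.* Let $h$ now range over the numbers $2^{-j}$ in $[1/n,1]$. Let $T_h$ be the histogram with cells $(ih,(i+1)h]$, $i\in\mathbb Z$. Let $\hat h$ be the smallest $h$ such that
$$\|T_{h'}-T_{2h'}\|\le15h'\quad\text{for all dyadic }h'\in[h,1/2].$$
Our estimator is $T_{\hat h}$. On the event $\Omega_h=\{|F_n-F|\le2h^2\text{ on }h\mathbb Z\}$ we have $\|T_h-f\|\le5h$. We claim that
$$P(\Omega_h^c)\le C(\rho_n/h)^3\qquad(2\rho_n\le h\le1).\tag{3.4}$$
If $\rho_n=(\Gamma/n)^{1/4}$, this follows from (2.3).

Otherwise, consider $y<y'$ in $h\mathbb Z$ with $F(y')-F(y)\ge h^2$. Then $\int_y^{y'}\min(f,h)\ge h^2/2$. This is clear if $f\le h$ on $[y,y']$, and otherwise it follows from the Lipschitz condition and $y'-y\ge h$. Counting even and odd $i$ separately, we see that $F(h\mathbb Z)$ meets at most $2(1+2Ah^{-1-\theta})$ of the cells $[ih^2,(i+1)h^2)$ of $[0,1)$. If $|Z|\le h^2$ at both endpoints of each such cell, then $\Omega_h$ holds. By (2.5),
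$$P(\Omega_h^c)\le Ch^{-1-\theta}\Big(\frac1{nh^4}+\frac{\sqrt{\gamma/n}}{h^2}\Big),$$
which gives (3.4).

Let $h^*$ be the smallest dyadic $h\ge2\rho_n$ such that $\Omega_{h'}$ holds for all dyadic $h'\in[h,1]$. It exists because $\Omega_1$ always holds. Then $\hat h\le h^*$, and telescoping gives $\|T_{\hat h}-f\|\le15h^*+5h^*$. Finally, summing over dyadic $h$,
$$Eh^*\le4\rho_n+\sum_{2\rho_n\le h\le1}2h\,P(\Omega_h^c)\le C\rho_n.\qquad\square$$

The last two results concern a single infinite sequence.

**Theorem 3.4.** *Let $\{X_n\}$ have a common Lipschitz density $f$ and satisfy (1.2) for all $n$, with $g_U$ nondecreasing. No condition is placed on $g_L$. If $\kappa\to0$ and $s_{2n}\ln n=o(\kappa)$, then*
$$\|f_n-f\|=O\big(\sqrt\kappa+\kappa^{-1}s_{2n}\ln n\big)\quad a.s.$$

*Proof.* Write $Z_n$ for $Z$ at sample size $n$, and let $N$ run through the powers of two. Lemma 2.2, with $\Gamma=\infty$, gives $P(\|Z_N\|>s_N\ln N)\le C/\ln^2N$, which is summable.

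Subfamilies of $U_1,\dots,U_N$ satisfy (1.2) with coefficient $g_U(N)$. So the proof of Lemma 2.1 shows that, outside an event of probability $2N^{-6}$,
$$\sum_{i\in D}(I(U_i\le u)-u)\ge-Nb_N$$
for all $u$ and all initial and final segments $D$ of $\{1,\dots,N\}$. For $n\le N$ this implies
$$-Nb_N\le nZ_n(u)\le N\|Z_N\|+Nb_N.$$
Use this for $N/2<n\le N$, where $s_N\le2s_{2n}$. The Borel–Cantelli lemma gives $\|Z_n\|=O(s_{2n}\ln n)$ almost surely. Now apply Lemma 2.6. □

**Theorem 3.5.** *Let $f$ be a Lipschitz density with $f(x_0)>0$, and let $\lambda>1$. Let $T_n$ be estimators of the density at $x_0$ that are weakly consistent for independent samples from every Lipschitz density. Then there is a WOD sequence with marginal density $f$ and coefficients*
$$g_U(n)=1,\qquad g_L(n)\le\lambda^n,\qquad\ln g_L(n)=o(n),$$
*for which $\sum_nP(|T_n-f(x_0)|>\varepsilon)=\infty$ with $\varepsilon=3f(x_0)/64$.*

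**Remark 3.5.** For each prescribed $g$ with $\ln g(n)=o(n)$, Theorem 3.1 of [7] supplies a completely consistent estimator. By Theorem 3.5, no estimator extends this to $g_L(n)=\lambda^n$, even if $g_U\equiv1$. The block-by-block argument is in the spirit of Adams and Nobel [16]. A related failure of complete convergence, under pairwise independence, is due to Szynal [17].

*Proof.* Choose rationals $0<q_1<F(x_0)<q_2<1$. With $B$ from (3.3), put
$$B_r(x)=f(x_0)\,h_r\,B\Big(\frac{x-x_0}{h_r}+\frac14\Big),\qquad r\ge1.$$
Take $h_r\downarrow0$ so small that $F$ maps the support of $B_r$ into $(q_1,q_2)$ and
$$|B_r'|\le f/2,\qquad\|B_r\|^2\le c_q,\qquad1+\|B_r\|/q_1\le\lambda,$$
where $q=\min(q_1,1-q_2)$. Then $f^{(r)}=f+B_r'$ is a Lipschitz density with $f^{(r)}(x_0)=f(x_0)+2\varepsilon$.

The sequence consists of independent blocks. The size $N=N_r$ of block $r$, chosen below, is a multiple of $4$ and of the denominators of $q_1$ and $q_2$. The block is obtained by applying $F^{-1}$ to the sample of Lemma 2.4 with $S=\xi_r\,B_r\circ F^{-1}$, where $\xi_r$ is Bernoulli with mean $1/N$. Its marginal density is $f$.

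Since $ES^2\le c_q/N$, each block satisfies (1.2) with coefficient one. Each $Q_G$ is NOD and $G(u)\le(1+\|B_r\|/q_1)u$. So any $m$ variables of block $r$ satisfy (1.3) with coefficient $(1+\|B_r\|/q_1)^m$. Coefficients multiply over independent blocks, and $\|B_r\|\to0$. This proves the claims about $g_U$ and $g_L$.

Suppose the earlier blocks have been chosen, with total size $n_0$. Given $\xi_r=1$, block $r$ is an independent sample from the density
$$f+(1-1/N)B_r'\le(1+1/N)f^{(r)},$$
conditioned on its three stratum counts. For the first $m\le N/2$ variables, this conditioning multiplies the joint density by a ratio of two trinomial probabilities. By Stirling's formula the numerator is at most $C/(N-m)$ and the denominator is at least $c/N$, so the ratio is bounded. Since $f\le2f^{(r)}$, the joint density of the earlier blocks is at most a constant times $\prod_{i\le n_0}f^{(r)}(x_i)$.

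Thus, for $n_0<n\le n_0+N/2$, the conditional law of $(X_1,\dots,X_n)$ given $\xi_r=1$ is at most $C_r$ times the law of an independent sample from $f^{(r)}$. The constant $C_r$ does not depend on $N$. By weak consistency, we can choose $N$ so large that
$$P\big(|T_n-f^{(r)}(x_0)|<\varepsilon\ \big|\ \xi_r=1\big)\ge\tfrac12\qquad(n_0+N/4<n\le n_0+N/2).$$
For each of these $N/4$ values of $n$, we have $P(|T_n-f(x_0)|>\varepsilon)\ge1/(2N)$. Every block therefore contributes at least $1/8$ to the series. □
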